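# A short proof of the universal mixed-type estimate for an accelerated primal-dual method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo's universal accelerated primal-dual method solves affinely constrained convex problems without knowing the Hölder exponent or the Hölder constant of the gradient. We give a short, self-contained proof of its mixed-type convergence estimate, for the unchanged algorithm, a general prox-function, and both convex and strongly convex objectives. The Lyapunov estimate is the sum of three inequalities. All rates then follow by summing the step size rule, with no differential inequality. The constants are explicit, and the conditions on the initial parameters are weaker, so that the unconstrained case is now included.

**Key words.** Convex optimization, primal-dual method, Hölder gradient, Bregman divergence, mixed-type estimate

## 1. Introduction

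We are concerned with the affinely constrained problem

$$
\min_{x\in Q}\ \{f(x):=h(x)+g(x):\ Ax=b\}. \tag{1.1}
$$

Here $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, the set $Q\subset\mathbb R^n$ is closed and convex, $g$ is convex and possibly nonsmooth, and $h$ is convex with a Hölder continuous gradient.

For Lipschitz gradients, the first-order complexity of (1.1) is of *mixed type*: one term depends on $\|A\|$ and another on the smoothness of $h$. See [11] for lower bounds and [2] for a method attaining them in the convex case. For Hölder gradients and no affine constraint, Nesterov [9] introduced universal methods, which adapt to the unknown smoothness. Yurtsever, Tran-Dinh and Cevher [13] applied this idea to the dual problem.

Luo [7] proposed the universal accelerated primal-dual (UAPD) method and proved a mixed-type estimate for every Hölder exponent. The result has two parts. First, the errors are bounded in terms of a scalar sequence $\beta_k$ [7, Theorem 3.5]. Second, $\beta_k$ decays at a mixed-type rate [7, Lemma 3.7]. Later works obtain mixed-type bounds for other algorithms [8, 10, 14], but we know of no other proof of this result.

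The original decay proof interpolates $\beta_k$ and derives a nonlinear differential inequality with a time-dependent coefficient. This inequality is then analyzed in two cases with three comparison functions [7, Section 5 and Appendix C]. The one-step estimate is derived from a subdifferential inclusion through repeated three-term identities [7, Section 4].

We prove both parts at full strength, with the following simplifications.

- **Decay.** We take the square root of the step size rule and sum it up to a fixed index $k$. The resulting inequality (5.2) contains all three rates. No interpolant, differential inequality or comparison function is needed.
- **One-step estimate.** Each of the three terms of the Lyapunov function is bounded once, and the extra terms cancel on addition. No subdifferential calculus is used.
- **Line search.** A single acceptance threshold serves all trials of an iteration. This replaces the comparison of consecutive trials in [7, Appendix A].

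The algorithm, the Lyapunov function and the theorem are Luo's, as is the identity (3.12), which comes from [6, Eq. (37)]. Combining the three-point property [1] with a partially linearized objective is a standard device, found in Tseng [12]. Telescoping a power of the weights goes back at least to [9].

The closest precedent for Section 5 is Grimmer [3, Lemma 4.2], who bounds the iteration count of Nesterov's method by a sum of powers of its weight. That lemma concerns a fixed target accuracy and has no logarithmic case. Related counts over accuracy levels appear in [3, Lemma 4.3] and [4]. Our contribution is to show that such a summation also handles the varying tolerance, the affine constraint and the strong convexity in UAPD, all at once.

Section 2 records two standard facts with their proofs. Section 3 recalls the method and states the estimate. Its two lemmas are proved in Sections 4 and 5.

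## 2. Preliminary

### 2.1. Notations

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The Lagrangian of (1.1) is

$$
\mathcal L(x,\lambda):=f(x)+\langle\lambda,Ax-b\rangle,\qquad (x,\lambda)\in Q\times\mathbb R^m.
$$

As in [7], we fix a saddle point $(x^*,\lambda^*)$. Then $Ax^*=b$, so $\mathcal L(x^*,\lambda)=f(x^*)$ for every $\lambda$. The gap function

$$
F(x):=\mathcal L(x,\lambda^*)-f(x^*)
$$

satisfies $F\ge0=F(x^*)$ on $Q$. We shall twice use the following consequence of $\ln(1+t)\ge t/(1+t)$:

$$
t\le 2\ln(1+t),\qquad 0\le t\le1. \tag{2.1}
$$

### 2.2. Bregman divergence

For a differentiable function $w$ on $Q$, put

$$
D_w(x,y):=w(x)-w(y)-\langle\nabla w(y),x-y\rangle .
$$

The prox-function $\phi$ is differentiable on $Q$ and satisfies $D_\phi(x,y)\ge\frac12\|x-y\|^2$. We need the three-point property (cf. [1, 12]) in the following form.

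**Lemma 2.1.** *Let $\psi:Q\to\mathbb R\cup\{+\infty\}$ be proper, and let $\psi-c\phi$ be convex for some $c\ge0$. If $z$ minimizes $\psi$ over $Q$, then*

$$
cD_\phi(u,z)\le\psi(u)-\psi(z)\qquad\forall\,u\in Q.
$$

*Proof.* Put $\chi=\psi-c\phi$ and $z_t=z+t(u-z)$ for $0<t<1$. Then

$$
0\le\frac{\psi(z_t)-\psi(z)}{t}\le\chi(u)-\chi(z)+c\,\frac{\phi(z_t)-\phi(z)}{t}.
$$

As $t\to0$, the right side tends to $\psi(u)-\psi(z)-cD_\phi(u,z)$. ∎

### 2.3. Hölder continuity

For $\nu\in[0,1]$, set

$$
M_\nu(h):=\sup_{x,y\in Q,\ x\ne y}\frac{\|\nabla h(x)-\nabla h(y)\|}{\|x-y\|^\nu},\qquad p:=\frac{1-\nu}{1+\nu}\in[0,1].
$$

**Proposition 2.2** ([9, Lemma 2]). *If $\delta>0$ and $M\ge\delta^{-p}[M_\nu(h)]^{\frac2{1+\nu}}$, then for all $x,y\in Q$,*

$$
D_h(x,y)\le\frac M2\|x-y\|^2+\frac\delta2. \tag{2.2}
$$

*Proof.* Let $r=\|x-y\|$. Integration along the segment, the bound on $M$, and the weighted arithmetic-geometric mean inequality give, in turn,

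$$
D_h(x,y)\le\frac{M_\nu(h)\,r^{1+\nu}}{1+\nu}\le\frac{(Mr^2)^{\frac{1+\nu}2}\,\delta^{\frac{1-\nu}2}}{1+\nu}\le\frac{Mr^2}2+\frac{p\delta}2 .
$$

Since $p\le1$, this proves (2.2). ∎

## 3. Main Algorithm

The hypotheses on the objective are those of [7].

**Assumption 3.1.** The function $g$ is proper, closed and convex on $Q$. The function $h$ is differentiable on $Q$, with $M_\nu(h)<\infty$ for some $\nu\in[0,1]$. For some $\mu\ge0$, we have $D_h\ge\mu D_\phi$ on $Q\times Q$.

We fix any such $\nu$ for the analysis. The method below, which is [7, Algorithms 3.1 and 3.2], does not use it.

**Algorithm 1 (UAPD).** Choose $\gamma_0,M_0>0$, $x_0,v_0\in Q$ and $\lambda_0\in\mathbb R^m$, and let $\beta_0=1$. For $k=0,1,\dots$, perform two steps.

*Step 1.* For the trial values $M=M_k,2M_k,4M_k,\dots$, compute

$$
\alpha=\sqrt{\frac{\gamma_k}{M+\|A\|^2/\beta_k}},\qquad \delta=\frac{\beta_k}{(k+1)(1+\alpha)}, \tag{3.1}
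$$

$$
y=\frac{x_k+\alpha v_k}{1+\alpha},\qquad \widehat\lambda=\lambda_k+\frac{\alpha}{\beta_k}(Av_k-b),
$$

$$
v=\operatorname*{argmin}_{u\in Q}\Big\{g(u)+\langle\nabla h(y)+A^\top\widehat\lambda,u\rangle+\mu D_\phi(u,y)+\frac{\gamma_k}{\alpha}D_\phi(u,v_k)\Big\}, \tag{3.2}
$$

and $x=(x_k+\alpha v)/(1+\alpha)$. Accept the first trial that satisfies (2.2).

*Step 2.* With the accepted values, set $(\alpha_k,M_{k+1},x_{k+1},v_{k+1})=(\alpha,M,x,v)$ and

$$
\beta_{k+1}=\frac{\beta_k}{1+\alpha_k},\qquad
\gamma_{k+1}=\frac{\gamma_k+\mu\alpha_k}{1+\alpha_k},\qquad
\lambda_{k+1}=\lambda_k+\frac{\alpha_k}{\beta_k}(Av_{k+1}-b). \tag{3.3}
$$

The objective in (3.2) is proper, closed and strongly convex, so $v$ is well defined. The points $x$ and $y$ are convex combinations of points of $Q$, so all primal iterates lie in $Q$.

By (3.3), $\beta_k$ decreases from $1$, and $\gamma_k-\mu$ obeys the same recursion as $\beta_k$. Hence

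$$
\gamma_k=\beta_k\gamma_0+(1-\beta_k)\mu. \tag{3.4}
$$

In particular, $\gamma_{\min}:=\min\{\gamma_0,\mu\}\le\gamma_k\le\max\{\gamma_0,\mu\}$.

### 3.1. Line search

Doubling $M$ decreases $\alpha$ and increases $\delta$, so Step 1 terminates by Proposition 2.2. For the decay rates we impose one condition, which involves only the inputs of the algorithm:

$$
\max\{\gamma_0,\mu\}\le M_0+\|A\|^2. \tag{3.5}
$$

We also write

$$
H:=\max\Big\{M_\nu(h),\,M_0^{\frac{1+\nu}2}\Big\},\qquad L:=H^{\frac2{1+\nu}}.
$$

**Lemma 3.2.** *If Assumption 3.1 and (3.5) hold, then for all $k\ge0$,*

$$
\alpha_k\le1\qquad\text{and}\qquad M_{k+1}\le4L\Big(\frac{k+1}{\beta_k}\Big)^p.
$$

*Proof.* Every trial has $M\ge M_0$. By (3.1), (3.4) and (3.5), it therefore has $\alpha\le1$ and $\delta\ge\beta_k/(2k+2)$. By Proposition 2.2, it is accepted whenever $M\ge B_k:=2L((k+1)/\beta_k)^p$.

Either $M_{k+1}=M_k$ or the trial $M_{k+1}/2$ was rejected. Thus $M_{k+1}\le\max\{M_k,2B_k\}$. Since $B_k$ is nondecreasing and $M_0\le L\le 2B_0$, induction gives $M_{k+1}\le2B_k$. ∎

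### 3.2. A universal estimate

In our notation, the Lyapunov function of [7] is

$$
\mathcal E_k:=F(x_k)+\gamma_kD_\phi(x^*,v_k)+\frac{\beta_k}2\|\lambda_k-\lambda^*\|^2 .
$$

Its three terms are nonnegative. We may suppose that $g(x_0)<\infty$, since otherwise $\mathcal E_0=\infty$ and the error bounds below are trivial. Then every $\mathcal E_k$ is finite.

**Lemma 3.3.** *If Assumption 3.1 holds, then for all $k\ge0$,*

$$
\frac{\mathcal E_{k+1}}{\beta_{k+1}}\le\frac{\mathcal E_k}{\beta_k}+\frac1{2(k+1)}. \tag{3.6}
$$

This is proved in Section 4. It yields the first part of the main result.

**Theorem 3.4.** *Let Assumption 3.1 hold, and put*

$$
\mathcal R_k:=\mathcal E_0+\ln(k+1),\qquad \mathcal T_k:=\|Ax_0-b\|+2\sqrt{2\mathcal R_k}.
$$

*For all $k\ge0$, the iterates $x_k,v_k$ belong to $Q$ and satisfy*

$$
\|Ax_k-b\|\le\beta_k\mathcal T_k, \tag{3.7}
$$

$$
|f(x_k)-f(x^*)|\le\beta_k\big(\mathcal R_k+\|\lambda^*\|\mathcal T_k\big), \tag{3.8}
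$$

$$
\mathcal L(x_k,\lambda^*)-\mathcal L(x^*,\lambda_k)\le\beta_k\mathcal R_k. \tag{3.9}
$$

*When $\mu>0$, they also satisfy*

$$
\gamma_{\min}\|v_k-x^*\|^2+\mu\|x_k-x^*\|^2\le2\beta_k\mathcal R_k. \tag{3.10}
$$

*Proof.* Membership in $Q$ was noted above. By (2.1), we have $\sum_{j=1}^k\frac1{2j}\le\sum_{j=1}^k\ln(1+\frac1j)=\ln(k+1)$. Summing (3.6) therefore gives

$$
\mathcal E_k\le\beta_k\mathcal R_k. \tag{3.11}
$$

The left side of (3.9) equals $F(x_k)$, so (3.9) follows.

By Assumption 3.1, $F-\mu\phi$ is convex. Since $x^*$ minimizes $F$, Lemma 2.1 gives $F(x_k)\ge\frac\mu2\|x_k-x^*\|^2$. Also $\gamma_kD_\phi(x^*,v_k)\ge\frac{\gamma_{\min}}2\|v_k-x^*\|^2$. Thus (3.11) implies (3.10).

The updates of $x_k$, $\beta_k$ and $\lambda_k$ show that

$$
\frac{Ax_{k+1}-b}{\beta_{k+1}}-\frac{Ax_k-b}{\beta_k}=\frac{\alpha_k}{\beta_k}(Av_{k+1}-b)=\lambda_{k+1}-\lambda_k,
$$

and hence

$$
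Ax_k-b=\beta_k\,(Ax_0-b+\lambda_k-\lambda_0). \tag{3.12}
$$

By (3.11), both $\lambda_k$ and $\lambda_0$ lie within distance $\sqrt{2\mathcal R_k}$ of $\lambda^*$. This proves (3.7). Finally, (3.8) follows from $f(x_k)-f(x^*)=F(x_k)-\langle\lambda^*,Ax_k-b\rangle$. ∎

The second part of the main result is the decay of $\beta_k$, proved in Section 5.

**Lemma 3.5.** *Let Assumption 3.1 and (3.5) hold, and let $k\ge1$. For every $\mu\ge0$,*

$$
\beta_k\le\max\left\{\frac{4\|A\|}{\sqrt{\gamma_0}\,k},\ \ \frac{256\,H}{\gamma_0^{\frac{1+\nu}2}k^{\frac{1+3\nu}2}}\right\}. \tag{3.13}
$$

*If $\mu>0$ and $\nu<1$, then*

$$
\beta_k\le\max\left\{\frac{64\|A\|^2}{\gamma_{\min}k^2},\ \ \Big(\frac{16}p\Big)^{\frac2p}\frac{H^{\frac2{1-\nu}}}{\gamma_{\min}^{\frac{1+\nu}{1-\nu}}k^{\frac{1+3\nu}{1-\nu}}}\right\}. \tag{3.14}
$$

*If $\mu>0$ and $\nu=1$, then*

$$
\beta_k\le\max\left\{\frac{64\|A\|^2}{\gamma_{\min}k^2},\ \ \exp\Big(-\frac k8\sqrt{\frac{\gamma_{\min}}H}\Big)\right\}. \tag{3.15}
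$$

**Remark 3.6.** Theorem 3.4 is [7, Theorem 3.5], with the same constants. The decay estimate [7, Lemma 3.7] assumes

$$
M_0\le[M_\nu(h)]^{\frac2{1+\nu}}\qquad\text{and}\qquad\max\{\gamma_0,\mu\}\le\|A\|^2.
$$

The first condition gives $H=M_\nu(h)$, and the second implies (3.5). Bounding each maximum by a sum, we recover all three estimates of that lemma, with explicit constants depending only on $\nu$. The factor $1/(8\sqrt3)$ in its exponential improves to $1/8$.

**Remark 3.7.** The condition $\max\{\gamma_0,\mu\}\le\|A\|^2$ cannot hold for $A=O$, whereas (3.5) allows this case. Lemma 3.5 thus also covers the unconstrained problems discussed in [7, Remark 3.8]. As in [7], the quantity $\mathcal R_k$ contains $\ln(k+1)$, so comparisons with the lower bounds of [5, 11] hold up to this logarithm.

## 4. Proof of Lemma 3.3

Let $\alpha,M,\delta,y,\widehat\lambda$ be the values accepted at iteration $k$, and put

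$$
d:=v_{k+1}-v_k,\qquad \rho:=\langle\widehat\lambda-\lambda^*,Av_{k+1}-b\rangle,\qquad \ell(u):=F(u)-D_h(u,y).
$$

Thus $\ell$ is $F$ with $h$ linearized at $y$. It is the sum of $g$ and an affine function, so it is convex. Assumption 3.1 gives

$$
\ell\le\ell+\mu D_\phi(\cdot,y)\le F\quad\text{on }Q. \tag{4.1}
$$

We bound the three terms of $(1+\alpha)\mathcal E_{k+1}$ in turn.

*The gap.* Write $F(x_{k+1})=\ell(x_{k+1})+D_h(x_{k+1},y)$. Apply convexity and (4.1) to the first summand. Apply the acceptance test (2.2) to the second, noting that $x_{k+1}-y=\alpha d/(1+\alpha)$. Since $1+\alpha\ge1$ and $(1+\alpha)\delta=\beta_k/(k+1)$, we get

$$
(1+\alpha)F(x_{k+1})\le F(x_k)+\alpha\ell(v_{k+1})+\frac{\alpha^2M}2\|d\|^2+\frac{\beta_k}{2(k+1)}. \tag{4.2}
$$

*The Bregman term.* Up to an additive constant, $\alpha$ times the objective in (3.2) is

$$
\psi(u):=\alpha\big[\ell(u)+\mu D_\phi(u,y)+\langle\widehat\lambda-\lambda^*,Au-b\rangle\big]+\gamma_kD_\phi(u,v_k).
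$$

By (4.1), $F(x^*)=0$ and $Ax^*=b$, we have $\psi(x^*)\le\gamma_kD_\phi(x^*,v_k)$. Also $\psi(v_{k+1})\ge\alpha\ell(v_{k+1})+\alpha\rho+\frac{\gamma_k}2\|d\|^2$. Lemma 2.1 applies with $c=\gamma_k+\mu\alpha=(1+\alpha)\gamma_{k+1}$ and gives

$$
(1+\alpha)\gamma_{k+1}D_\phi(x^*,v_{k+1})\le\gamma_kD_\phi(x^*,v_k)-\alpha\ell(v_{k+1})-\alpha\rho-\frac{\gamma_k}2\|d\|^2. \tag{4.3}
$$

*The multiplier.* Expanding both squares about $\widehat\lambda$ gives

$$
\|\lambda_{k+1}-\lambda^*\|^2-\|\lambda_k-\lambda^*\|^2=2\langle\widehat\lambda-\lambda^*,\lambda_{k+1}-\lambda_k\rangle+\|\lambda_{k+1}-\widehat\lambda\|^2-\|\lambda_k-\widehat\lambda\|^2 .
$$

By (3.3), the inner product equals $\alpha\rho/\beta_k$, and $\lambda_{k+1}-\widehat\lambda=\alpha Ad/\beta_k$. Drop the last square and multiply by $\beta_k/2=(1+\alpha)\beta_{k+1}/2$ to obtain

$$
(1+\alpha)\frac{\beta_{k+1}}2\|\lambda_{k+1}-\lambda^*\|^2\le\frac{\beta_k}2\|\lambda_k-\lambda^*\|^2+\alpha\rho+\frac{\alpha^2\|A\|^2}{2\beta_k}\|d\|^2. \tag{4.4}
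$$

Now add (4.2), (4.3) and (4.4). The terms with $\ell(v_{k+1})$ and $\rho$ cancel. So do those with $\|d\|^2$, because $\alpha^2(M+\|A\|^2/\beta_k)=\gamma_k$ by (3.1). What remains is

$$
(1+\alpha)\mathcal E_{k+1}\le\mathcal E_k+\frac{\beta_k}{2(k+1)}.
$$

Division by $\beta_k$ gives (3.6). ∎

## 5. Proof of Lemma 3.5

### 5.1. Summing the step size rule

Fix $k\ge1$. For $r\ge0$, put $S(r):=\sum_{j=0}^{k-1}\alpha_j\beta_j^{-r}$. Lemma 3.2 and (2.1) give $\alpha_j\le2\ln(\beta_j/\beta_{j+1})$, so

$$
S(r)\le2\sum_{j=0}^{k-1}\beta_j^{-r}\int_{\beta_{j+1}}^{\beta_j}\frac{\mathrm ds}s\le2\int_{\beta_k}^1\frac{\mathrm ds}{s^{1+r}}\le
\begin{cases}\dfrac2r\,\beta_k^{-r}&\text{if }r>0,\\[2mm] 2\ln(1/\beta_k)&\text{if }r=0.\end{cases} \tag{5.1}
$$

By (3.4), the bound $\gamma_j\ge\gamma\beta_j^\sigma$ holds for both $(\gamma,\sigma)=(\gamma_0,1)$ and $(\gamma,\sigma)=(\gamma_{\min},0)$. For either pair and $j<k$, the step size rule (3.1) and Lemma 3.2 yield

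$$
\sqrt{\gamma\beta_j^\sigma}\le\sqrt{\gamma_j}=\alpha_j\sqrt{\|A\|^2/\beta_j+M_{j+1}}\le\|A\|\,\alpha_j\beta_j^{-1/2}+2\sqrt{Lk^p}\,\alpha_j\beta_j^{-p/2}.
$$

Here we replaced $j+1$ by $k$, which makes the coefficients independent of $j$. Dividing by $\beta_j^{\sigma/2}$ and summing over $j<k$, we arrive at

$$
\sqrt\gamma\,k\le\|A\|\,S\Big(\frac{1+\sigma}2\Big)+2\sqrt{Lk^p}\,S\Big(\frac{p+\sigma}2\Big). \tag{5.2}
$$

### 5.2. Proof of (3.13)–(3.15)

Insert (5.1) into (5.2). For $\sigma=1$, we have $\frac{p+1}2=\frac1{1+\nu}\ge\frac12$, and therefore

$$
\sqrt{\gamma_0}\,k\le\frac{2\|A\|}{\beta_k}+8\sqrt{Lk^p}\,\beta_k^{-\frac1{1+\nu}}.
$$

For $\sigma=0$ and $\mu>0$, we obtain

$$
\sqrt{\gamma_{\min}}\,k\le\frac{4\|A\|}{\sqrt{\beta_k}}+
\begin{cases}\dfrac8p\sqrt{Lk^p}\,\beta_k^{-p/2}&\text{if }\nu<1,\\[2mm] 4\sqrt L\,\ln(1/\beta_k)&\text{if }\nu=1.\end{cases}
$$

In each of these three inequalities, one of the two terms on the right is at least half of the left side. If it is the first term, solving for $\beta_k$ gives the first entry of the maximum in (3.13), (3.14) or (3.15). If it is the second term, we get, respectively,

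$$
\beta_k\le\Big(\frac{256L}{\gamma_0k^{2-p}}\Big)^{\frac{1+\nu}2},\qquad
\beta_k\le\Big(\frac{256L}{p^2\gamma_{\min}k^{2-p}}\Big)^{\frac1p},\qquad
\beta_k\le\exp\Big(-\frac k8\sqrt{\frac{\gamma_{\min}}L}\Big).
$$

Since $2-p=\frac{1+3\nu}{1+\nu}$ and $L=H^{\frac2{1+\nu}}$, these bounds are at most the corresponding second entries. ∎
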